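\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\tF{\tilde{\mathcal F}}
\def\tg{\tilde g}
\def\dom{\operatorname{dom}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Acceleration without convexity: inertial inexact\\ forward--backward methods for definable problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f=f_0+f_1$, where $f_0$ has a Lipschitz gradient, $f_1$ is convex and lower semicontinuous, and $f$ is bounded below and definable in an o-minimal structure (for instance, semialgebraic). The known Kurdyka--\L ojasiewicz (KL) rates for this problem are the same with and without inertia. We show that inertia can square the sublinear rates, up to logarithmic factors. The proof rests on an abstract theorem: inside a ball, an inertial run on a definable function can stall only near a bounded number of function values. We derive two algorithms, which apply inertia to a Moreau envelope evaluated by inexact forward--backward steps. All these steps are counted, and the following bounds omit logarithmic factors. On bounded runs of the first algorithm, the objective tends to a stationary value at the rate $k^{-2}$. The second finds an $\varepsilon$-stationary point in $O(\varepsilon^{-1})$ steps. If its outer iterates are bounded they converge, and for a KL exponent $\theta\in(1/2,1)$ the objective error is $O(k^{-2/(2\theta-1)})$. The constants are not explicit, and depend on the dimension and on the description of $f$.
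\end{abstract}

\section{Introduction}

Many variational models in imaging and learning lead to the composite problem
\begin{equation}\label{P}
\min_{x\in\R^n}f(x),\qquad f=f_0+f_1,
\end{equation}
with $f_1$ convex and $f_0$ smooth but possibly nonconvex. The basic solver is the forward--backward (FB) method, often with an added inertial term, as in iPiano \cite{OCBP}. Bonettini, Ochs, Prato and Rebegoldi \cite{BOPR} combined inertia with an implementable criterion for the inexact evaluation of the proximity operator. They proved convergence of their methods i$^2$Piano and iPila, observed a clear numerical benefit from inertia, and asked for parameter rules that improve further on traditional FB algorithms.

The convergence theory for \eqref{P} relies on the Kurdyka--\L ojasiewicz (KL) inequality, which holds for functions definable in an o-minimal structure \cite{Kur,ABRS}. If the KL exponent at the limit $x^*$ is $\theta\in(1/2,1)$, descent methods satisfy \cite{AB,FGP}
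\begin{equation}\label{old}
f(x^{(k)})-f(x^*)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad \|x^{(k)}-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
\end{equation}
The rates known for iPiano are the same \cite{Ochs}, so this theory shows no gain from inertia.

For convex problems, restarted accelerated methods attain the squares of the rates \eqref{old} \cite{NN,RA}. The nonconvex results that we know need further hypotheses. Some assume that the gradient is aligned with the direction from a minimizer \cite{HSS,Her}. Others concern $C^2$ functions with $\theta=1/2$ \cite{FY}. For a class of smooth functions with fourth-order growth, long gradient steps even give nearly linear convergence \cite{DDJ}. On the negative side, the KL inequality with $\theta=1/2$ does not by itself permit dimension-free acceleration \cite{YFL}. The situation is similar for $\varepsilon$-stationary points. The standard bound $O(\varepsilon^{-2})$ improves to $O(\varepsilon^{-7/4})$ for smooth problems with a Lipschitz Hessian \cite{LL}, and to $O(\varepsilon^{-1})$ in the plane \cite{HZ}. Dimension-free lower bounds exclude the order $\varepsilon^{-1}$ of the convex case \cite{CDHS}.

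The aim of this paper is to show that definability, which is usually invoked only to obtain the KL inequality, already suffices for acceleration. There are two contributions.

(i) We describe by three abstract conditions an inertial run that makes no progress. For a definable function, we prove that such runs, started in a given ball, occur only near a bounded number of levels (Theorem~\ref{abs}).

(ii) We build two algorithms from the inexact step of \cite{BOPR}, with any fixed relative tolerance. Up to logarithmic factors, the first has the rate $k^{-2}$ on bounded runs (Theorem~\ref{T1}). The second has complexity $O(\varepsilon^{-1})$ and, on bounded runs, attains the squares of both rates in \eqref{old} (Theorem~\ref{T2}, the main result). The assumptions are the standing ones of \cite{BOPR} plus definability. The limit need not be isolated or a local minimizer, and the algorithms do not use $\theta$.

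Several ingredients are borrowed. We use the Lipschitz selection theorem of Fefferman and Shvartsman \cite{FS}. Differentiating along a definable curve of bad points is the standard device in quantitative Sard theorems and talweg arguments \cite{YC,Kur}. Lipschitz vector fields adapted to tame sets go back to Mostowski \cite{Mos}, and Lipschitz stratifications were recently applied to subgradient methods \cite{CS}. On the algorithmic side, we use inexact proximal points as in \cite{Cat}, a bisection on the momentum as in \cite{HSS}, and a line search on a merit function as in \cite{BOPR}. The anchoring term comes from Ekeland's principle \cite{Eke}; nested regularizations appear in \cite{AZ}.

Section~\ref{S2} collects the background material, and Section~\ref{S3} proves the abstract theorem. Section~\ref{S4} presents the algorithms and states their rates, which are proved in the Appendix. Section~\ref{S5} compares them with i$^2$Piano on an example.

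\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm, $B(a,r)$ for a closed ball and $\partial f$ for the limiting subdifferential, and set $\|\partial f(u)\|_-=\inf_{v\in\partial f(u)}\|v\|$. A point $u$ is stationary if $0\in\partial f(u)$. The function $f$ has \emph{KL exponent} $\theta$ at $x^*$ if, for some $c,\upsilon>0$,
\[
(f(u)-f(x^*))^\theta\le c\,\|\partial f(u)\|_-\quad\text{whenever }\|u-x^*\|<\upsilon\text{ and }0<f(u)-f(x^*)<\upsilon .
\]

We fix an o-minimal expansion of the real field, and ``definable'' refers to it. Examples are the semialgebraic sets and the structure generated by the exponential function \cite{Wil}. A family of functions $\{\F_p\}$ is definable if $(p,x)\mapsto\F_p(x)$ is definable. Sets described by first-order formulas in definable data are definable. We need the following standard facts; for the first two, see \cite[Chapters 3, 6, 7]{vdD}.

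\begin{itemize}
\item[(D1)] \emph{Choice.} A definable set-valued map with nonempty values has a definable selection.
\item[(D2)] \emph{Uniform monotonicity.} Consider finitely many definable families of real functions on sets $T_p\subset\R$. There is an $m$, independent of $p$, such that $T_p$ is a union of at most $m$ points and $m$ open intervals, on each of which all the functions are $C^1$ and monotone.
\item[(D3)] \emph{KL inequality} \cite{Kur,ABRS}. Let $\F:\R^n\to\R$ be definable and $C^1$, let $B$ be a ball and $t^*\in\R$. There are $\upsilon>0$ and a continuous, concave, increasing $\phi:[0,\upsilon)\to[0,\infty)$, of class $C^1$ on $(0,\upsilon)$, such that $\phi'(\F(z)-t^*)\|\nabla\F(z)\|\ge1$ for all $z\in B$ with $0<\F(z)-t^*<\upsilon$.
\end{itemize}

Set $\nu=2^{n+1}$. The next statement is the finite-dimensional case of the main theorem of \cite{FS}.

\begin{theorem}[Fefferman--Shvartsman]\label{FSthm}
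There is a constant $\gamma$, depending only on $n$, with the following property. Let $X$ be a metric space and, for $x\in X$, let $C(x)\subset\R^n$ be nonempty, compact and convex. If $C$ has an $\ell$-Lipschitz selection on every subset of $X$ with at most $\nu$ points, then it has a $\gamma\ell$-Lipschitz selection on $X$.
\end{theorem}

\section{Abstract algorithm scheme}\label{S3}

Abstract descent schemes list the properties of a successful iteration. For acceleration it is more useful to list the properties of an unsuccessful run.

\begin{condition}[Stalling]\label{stall}
Let $\F:\R^n\to\R$ be $C^1$, let $N\ge1$ be an integer and $\rho>0$. We say that $\F$ has an $(N,\rho)$-\emph{stall} at $z$ if there are points $y_1=z,y_2,\dots,y_N$ such that
\begin{itemize}
\item[{[H1]}] $|\F(y_i)-\F(z)|\le50\rho^2$ for $1\le i\le N$;
\item[{[H2]}] $\big\|\sum_{l=1}^i\nabla\F(y_l)\big\|\le50\rho$ for $1\le i\le N$;
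\item[{[H3]}] $\sum_{i=1}^{N-1}\|y_{i+1}-y_i\|\le50N\rho$.
\end{itemize}
\end{condition}

To read these conditions, think of an undamped inertial method started at rest.
\begin{itemize}
\item Condition [H1] says that the objective has changed by $O(\rho^2)$ only.
\item The velocity is proportional to the sum of the past gradients. Thus [H2] says that the kinetic energy has also remained $O(\rho^2)$.
\item Condition [H3] is the resulting bound on the distance travelled. In particular, all $y_i$ lie in $B(z,50N\rho)$.
\end{itemize}

In a stall the \emph{average} gradient is $O(\rho/N)$, although each single gradient may be much larger. The KL inequality concerns one gradient at a time and cannot exclude this cancellation. We exclude it by finding a slowly varying vector field that is positively correlated with all the gradients.

Given $\F$, $a\in\R^n$, $r,\mu,w>0$ and $t\in\R$, consider the layer $K=\{x\in B(a,r):|\F(x)-t|\le w\}$. Let $\Lambda(\F,a,r,\mu,w,t)\in[0,+\infty]$ be the infimum of the $\lambda\ge0$ such that, for all $x_1,\dots,x_\nu\in K$, the system
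\begin{equation}\label{sys}
\la Y_i,\nabla\F(x_i)\ra\ge w,\qquad\|Y_i\|\le r,\qquad\|Y_i-Y_j\|\le\lambda(\|x_i-x_j\|+\mu)\qquad(1\le i,j\le\nu)
\end{equation}
has a solution $Y_1,\dots,Y_\nu\in\R^n$. The $Y_i$ range over a compact set, so a finite infimum is attained. If $\F$ runs through a definable family, then $\Lambda$ is a definable function of all its arguments.

\begin{lemma}\label{levels}
For every definable family of $C^1$ functions on $\R^n$ there is an integer $M_0$ such that, for each member $\F$ and all $a,r,\mu,w$, the set
\[
T=\{t\in\R:\Lambda(\F,a,r,\mu,w,t)>\ell\},\qquad\ell=\log(1+2r/\mu),
\]
is covered by $M_0$ closed intervals of length $w$.
\end{lemma}

\begin{proof}
First regard $\ell$ as a free parameter, so that the sets $T$ form a definable family. By (D1) we can select, for $t\in T$, points $x_1(t),\dots,x_\nu(t)$ of the layer for which \eqref{sys} has no solution with $\lambda=\ell$. The selection is definable in $t$ and in all the parameters. Apply (D2) to the coordinates of the $x_i$, the coordinates of the differences $x_i-x_j$, and the functions $\F(x_i(t))-t$. This splits $T$ into at most $m$ points and $m$ open intervals, where $m$ depends only on the family.

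Now take $\ell=\log(1+2r/\mu)$, and let $I$ be one of these intervals. Each coordinate of $x_i$ is monotone on $I$ and varies by at most $2r$. The function $\F(x_i(t))-t$ is monotone with values in $[-w,w]$. Hence
\[
\int_I\|x_i'\|\,dt\le2nr,\qquad\int_I\big|\la\nabla\F(x_i),x_i'\ra-1\big|\,dt\le2w .
\]
The coordinates $d_1,\dots,d_n$ of $x_i-x_j$ are monotone with values in $[-2r,2r]$, so
\[
\int_I\frac{\|x_i'-x_j'\|}{\|x_i-x_j\|+\mu}\,dt\le\sum_{c=1}^n\int_I\frac{|d_c'|}{|d_c|+\mu}\,dt\le n\int_{-2r}^{2r}\frac{dy}{|y|+\mu}=2n\ell .
\]
Therefore the function
\[
q=\sum_i\Big(\frac{2w}{r}\|x_i'\|+2\big|\la\nabla\F(x_i),x_i'\ra-1\big|\Big)+\frac{2w}{\ell}\sum_{i,j}\frac{\|x_i'-x_j'\|}{\|x_i-x_j\|+\mu}
\]
satisfies $\int_Iq\le12n\nu^2w$. If $q(t)\le1$ for some $t\in I$, then $Y_i=2wx_i'(t)$ solves \eqref{sys} with $\lambda=\ell$, contrary to the choice of the points. So $q>1$ on $I$, and $I$ has length at most $12n\nu^2w$. Take $M_0=m(12n\nu^2+1)$.
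\end{proof}

\begin{lemma}\label{virial}
Let $\F$ have an $(N,\rho)$-stall at $z$, with $B(z,50N\rho)\subset B(a,r)$. If $\mu\ge\rho$, $w\ge50\rho^2$ and $\Lambda(\F,a,r,\mu,w,\F(z))\le\ell$ for some $\ell>0$, then
\begin{equation}\label{vir}
w\le50\rho\,(r/N+51\gamma\ell\mu).
\end{equation}
\end{lemma}

\begin{proof}
The set $X=\{y_1,\dots,y_N\}$ lies in the layer, by [H1] and [H3]. Give it the metric $\|x-y\|+\mu$ for $x\ne y$, and put $C(x)=\{Y:\la Y,\nabla\F(x)\ra\ge w,\ \|Y\|\le r\}$. By the definition of $\Lambda$, Theorem~\ref{FSthm} applies and gives a $\gamma\ell$-Lipschitz selection $Y$ on $X$. Let $G_i=\sum_{l\le i}\nabla\F(y_l)$. Summation by parts, [H2] and [H3] give
\begin{align*}
Nw\le\sum_{i=1}^N\la Y(y_i),\nabla\F(y_i)\ra&=\la Y(y_N),G_N\ra-\sum_{i=1}^{N-1}\la Y(y_{i+1})-Y(y_i),G_i\ra\\
&\le50\rho\big(r+\gamma\ell(50N\rho+N\mu)\big).
\end{align*}
Since $\rho\le\mu$, this implies \eqref{vir}.
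\end{proof}

\begin{theorem}\label{abs}
\begin{itemize}
\item[(i)] For every definable family of $C^1$ functions on $\R^n$ there is an integer $M$ with the following property. For each member $\F$ and all $a,N,\rho$, the set
\[
\{\F(z):\ z\in B(a,N\rho),\ \F\text{ has an }(N,\rho)\text{-stall at }z\}
\]
is covered by $M$ intervals of length $\rho^2\log(2N)$.
\item[(ii)] Let $\F$ be definable and $C^1$, $R>0$ and $t^*\in\R$. There are $C,\upsilon>0$ such that, for every $N$, if $\F$ has an $(N,1/N)$-stall at $z\in B(0,R)$ and $\F(z)<t^*+\upsilon$, then
\[
\F(z)-t^*\le CN^{-2}\log^2(2N).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $r=51N\rho$, $\mu=\rho$, $\ell=\log(1+102N)\ge1$ and $w=2600(1+\gamma)\ell\rho^2$. The right-hand side of \eqref{vir} is at most $2550(1+\gamma)\ell\rho^2<w$. By Lemma~\ref{virial}, each value in question belongs to the set $T$ of Lemma~\ref{levels}. The claim follows because $w/(\rho^2\log(2N))$ is bounded in terms of $n$.

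(ii) Let $r=R+50$, and let $M_0$ be the constant of Lemma~\ref{levels} for the single function $\F$. For $w>0$ and $1\le i\le M_0+1$ put
\[
\Lambda_i(w)=\Lambda(\F,0,r,\sqrt w,w,t^*+2iw).
\]
An interval of length $w$ contains at most one of the levels $t^*+2iw$. Hence $\min_i\Lambda_i(w)\le\log(1+2r/\sqrt w)$. The $\Lambda_i$ are definable, so a single index $i$ realizes the minimum on a whole interval $(0,w_0)$. Fix this index and set $\upsilon=2w_0$.

Given $z$, let $w=(\F(z)-t^*)/(2i)<w_0$ and $\rho=1/N$. If $w<50\rho^2$ there is nothing to prove. Otherwise Lemma~\ref{virial} applies with $\mu=\sqrt w\ge\rho$ and $\ell=\log(1+2rN)$. Dividing \eqref{vir} by $\sqrt w$ gives $\sqrt w\le50\rho(r+51\gamma\ell)$, which proves the claim.
\end{proof}

\section{Applications of the abstract scheme}\label{S4}

We return to problem \eqref{P}, under the following assumptions.
\begin{itemize}
\item[{[A1]}] $f_1:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
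\item[{[A2]}] $f_0$ is $C^1$ on a neighbourhood of the closure of $\dom f_1$.
\item[{[A3]}] $\nabla f_0$ is $L$-Lipschitz on $\dom f_1$, for a known $L>0$.
\item[{[A4]}] $\inf f>-\infty$.
\item[{[A5]}] $f$ is definable.
\end{itemize}
The first four are those of \cite{BOPR}. The two deblurring models tested there also satisfy [A5], since they are built from semialgebraic functions and logarithms. The algorithms are applied to $f/(2L)$. In their description and analysis we therefore assume that $L=1/2$.

\subsection{Inexactness criterion and evaluation of the merit function}

The merit function of iPila is $\Phi(x,s)=f(x)+\frac12\|x-s\|^2$. Minimizing over $x$ gives the Moreau envelope
\[
E(s)=\min_x\Phi(x,s).
\]
It is in general nonconvex, and its gradient is $1$-Lipschitz (Lemma~\ref{env}). Inertia will act on $s$, and FB steps on $x$. For $x\in\dom f_1$ let
\[
h(y;x,s)=f_1(y)-f_1(x)+\la\nabla f_0(x)+x-s,\,y-x\ra+\|y-x\|^2 .
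\]
Its minimizer is $\operatorname{prox}_{f_1/2}\big(x-\frac12\nabla f_0(x)+\frac12(s-x)\big)$. This is the inertial subproblem of \cite{BOPR} with $\alpha=\beta=1/2$ at the pair $(x,2x-s)$. Fix any $\tau\ge0$. An \emph{FB step} is the computation of a point $\tilde y$ that satisfies the criterion of \cite{BOPR},
\begin{equation}\label{crit}
h(\tilde y;x,s)\le\frac2{2+\tau}\min_yh(y;x,s).
\end{equation}
All our bounds count FB steps, and hold for every admissible choice of $\tilde y$. The remaining work consists of a bounded number of function values and vector operations per step. Put $c_\tau=4+2\tau$.

\begin{algo}[$\textsc{Eval}(s,\delta)$]\label{A1}
Start from $x\in\dom f_1$. Compute $\tilde y$ satisfying \eqref{crit}. If $c_\tau|h(\tilde y;x,s)|\le\delta^2/4$, return $x$. Otherwise set $x=\tilde y$ and repeat.
\end{algo}

The starting point is always the latest outer iterate $x^{(i)}$ of the calling algorithm. The output $x$ provides the estimates $\tilde E(s)=\Phi(x,s)$ and $s-x$, which satisfy
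\begin{equation}\label{acc}
0\le\tilde E(s)-E(s)\le\delta^2/4,\qquad\|(s-x)-\nabla E(s)\|\le\delta .
\end{equation}

\subsection{An inertial phase with line search}

Let $\F=E+\psi$, where $\psi$ is an explicit function with $1$-Lipschitz gradient, possibly zero. We write $\tF$ and $\tg$ for the estimates of $\F$ and $\nabla\F$ obtained from \textsc{Eval}. Within a phase they are computed once for each point.

\begin{algo}[$\textsc{Phase}(\F,z_0,N,\rho)$]\label{A2}
Set $\omega=\rho^2/N$, $z=z_0$, $v=0$, and use the accuracy $\delta=\rho/(3N)$.
\begin{description}
\item[\normalfont\textsc{Step 1.}] Set $y=z+v$. Go to \textsc{Step 4} if
\begin{equation}\label{test}
\tF(y)-\tF(z)-\la\tg(y),v\ra\le4\omega .
\end{equation}
\item[\normalfont\textsc{Step 2.}] If $\tF(y)\le\tF(z)-\omega$, set $z=y$ and go to \textsc{Step 5}.
\item[\normalfont\textsc{Step 3.}] The inequality $\tF(z+\lambda v)\le\tF(z)-\lambda\omega$ holds for $\lambda=0$ and fails for $\lambda=1$. By bisection on the grid of mesh $1/(4N)$, find a grid point $\lambda$ where it holds, such that it fails at $\lambda+1/(4N)$. Set $y=z+\lambda v$.
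\item[\normalfont\textsc{Step 4.}] Set $z=y-\tg(y)/4$ and $v=v-\tg(y)/4$.
\item[\normalfont\textsc{Step 5.}] If $\tF(z)\le\tF(z_0)-2\rho^2$, return $z$ (\emph{success}). Otherwise, if \textsc{Step 4} has been executed $N$ times, return \emph{failure}. Otherwise go to \textsc{Step 1}.
\end{description}
\end{algo}

As long as \eqref{test} holds at \textsc{Step 1}, this is Nesterov's iteration with momentum coefficient one. The test controls the merit function $\F(z)+2\|v\|^2$. A successful phase lowers $\F$ by at least $\rho^2$, and a failed one exhibits an $(N,\rho)$-stall at $z_0$ (Lemma~\ref{phase}).

\subsection{RIFB: restarted inertial forward--backward algorithm}

The first algorithm repeats the phase until it fails, and then doubles $N$ and halves $\rho$.

\begin{algo}[RIFB]
Choose $x^{(0)}=s^{(0)}\in\dom f_1$. For $i=0,1,\dots$:
\begin{description}
\item[\normalfont\textsc{Step 1.}] Set $z=s^{(i)}$. While $\textsc{Phase}(E,z,2^i,2^{-i})$ succeeds, replace $z$ by its output.
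\item[\normalfont\textsc{Step 2.}] Set $s^{(i+1)}=z$ and $x^{(i+1)}=\textsc{Eval}(z,2^{-i})$.
\end{description}
\end{algo}

For both algorithms, $\bar x_k$ denotes the latest outer iterate $x^{(i)}$ available after $k$ FB steps in total.

\begin{theorem}\label{T1}
Assume [A1]--[A5], and suppose that the sequence $\{x^{(i)}\}$ generated by RIFB is bounded. Then its limit points are stationary, $f$ takes the same value $f^*$ at all of them, and
\[
|f(\bar x_k)-f^*|=O\big(k^{-2}\log^{10}k\big).
\]
\end{theorem}

The proof is in Section~\ref{PT1}.

\subsection{AIFB: anchored inertial forward--backward algorithm}

Two obstacles stand between Theorem~\ref{abs}(i) and sharper rates. First, the iterates may leave the ball and meet new exceptional levels. We confine them by penalizing the distance to an anchor. Second, the exceptional levels must be crossed. We cross them by calling the same procedure at a smaller scale, which is cheap because there are few of them.

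For a given $\sigma>0$ and $j\ge1$ set
\[
\sigma_j=\Big(1+\frac1j\Big)\sigma,\qquad R_j=3(j!)^2\sigma,\qquad\rho_j=\frac{R_j}{j^3},\qquad N_j=9j^3(j!)^2 .
\]
For $j\ge2$ these numbers satisfy
\begin{equation}\label{par}
\frac{\sigma_j}{\sigma_{j-1}}=1-\frac1{j^2},\qquad\rho_j=\frac{R_{j-1}}j\ge\sigma_j,\qquad N_j\rho_j=\frac{3R_j^2}\sigma,\qquad\frac{\rho_j}{3N_j}=\frac\sigma{9j^6}.
\end{equation}

\begin{algo}[$\textsc{Descend}(j,a)$]
If $j=1$, compute $x=\textsc{Eval}(a,\sigma)$. If $\|a-x\|\le6\sigma$, \emph{halt} all pending calls with output $(x,a)$. Otherwise return $x$.

If $j\ge2$, set $\F(\cdot)=E(\cdot)+\sigma_j\big(\|\cdot-a\|^2+\sigma_j^2\big)^{1/2}$ and $z=a$, and repeat the following pass.
\begin{description}
\item[\normalfont\textsc{Step 1.}] If $\textsc{Phase}(\F,z,N_j,\rho_j)$ succeeds, replace $z$ by its output. Otherwise replace $z$ by $\textsc{Descend}(j-1,z)$.
\item[\normalfont\textsc{Step 2.}] Compute $\tilde E(z)$ and $\tilde E(a)$ with accuracy $\sigma$. If $\tilde E(z)\le\tilde E(a)-2R_j^2$, return $z$.
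\end{description}
\end{algo}

\begin{algo}[AIFB]
Choose $x^{(0)}=s^{(0)}\in\dom f_1$. Perform one FB step at this pair and set $\sigma^{(0)}=(c_\tau|h(\tilde y;x^{(0)},s^{(0)})|)^{1/2}$. For $i=0,1,\dots$:
\begin{description}
\item[\normalfont\textsc{Step 1.}] Set $\sigma=\sigma^{(i)}=2^{-i}\sigma^{(0)}$ and $z=s^{(i)}$.
\item[\normalfont\textsc{Step 2.}] For $j=1,2,\dots$ replace $z$ by $\textsc{Descend}(j,z)$, until a halt occurs. Its output is $(x^{(i+1)},s^{(i+1)})$.
\end{description}
\end{algo}

If $\sigma^{(0)}=0$, then $x^{(0)}$ is stationary by Lemma~\ref{env}, and we exclude this case. As usual for nonsmooth problems, we call $x$ \emph{$\varepsilon$-stationary} if there is a point $u$ with $\|x-u\|\le\varepsilon/L$ and $\|\partial f(u)\|_-\le\varepsilon$.

\begin{theorem}\label{T2}
Assume [A1]--[A5], let $\{x^{(i)}\}$ be generated by AIFB, and let $\Delta=f(x^{(0)})-\inf f$.
\begin{itemize}
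\item[(i)] For every $\varepsilon>0$, an $\varepsilon$-stationary outer iterate is produced within
\[
C\Big(1+\frac{\sqrt{L\Delta}}\varepsilon\Big)\log^{14}\Big(2+\frac{L\Delta}{\varepsilon^2}\Big)
\]
FB steps. The constant $C$ depends only on $\tau$ and on a definable family containing $f$.
\item[(ii)] If $\{x^{(i)}\}$ is bounded, then it has finite length and converges to a stationary point $x^*$.
\item[(iii)] Suppose in addition that $f$ has KL exponent $\theta$ at $x^*$. If $\theta\in(1/2,1)$, then
\[
|f(\bar x_k)-f(x^*)|=O\Big(\Big(\frac{\log^{14}k}{k}\Big)^{\frac2{2\theta-1}}\Big),\qquad
\|\bar x_k-x^*\|=O\Big(\Big(\frac{\log^{14}k}{k}\Big)^{\frac{2(1-\theta)}{2\theta-1}}\Big).
\]
If $\theta=1/2$, both quantities are $O(q^k)$ for some $q\in(0,1)$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{PT2}.

\begin{remark}
If $f$ is semialgebraic, the constant in (i) depends only on $\tau$, on $n$, and on the number and degrees of the polynomials that describe the graph of $f$. It does not depend on their coefficients. There is no conflict with the lower bounds of \cite{CDHS,YFL}, whose hard instances have unbounded dimension. The constants in (iii) and in Theorem~\ref{T1} also depend on $f$ and on the run, as do those in \eqref{old}.
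\end{remark}

\begin{remark}
For both algorithms the values $f(x^{(i)})$ are bounded above, by \eqref{acc} and the monotonicity of $E(s^{(i)})$. The boundedness hypothesis therefore holds whenever $f$ is coercive.
\end{remark}

\section{An illustration}\label{S5}

The rates \eqref{old} are attained by FB and by i$^2$Piano, so the gain in Theorem~\ref{T2} cannot come from a better analysis of those methods. Let $p\ge4$ be even, $f_0(x)=x^p$, and let $f_1$ be the indicator function of $[-1,1]$. The only stationary point is $0$, and the KL exponent there is $1-1/p$.

\begin{proposition}
Let $x_{k+1}=\operatorname{prox}_{\alpha_kf_1}(x_k-\alpha_kf_0'(x_k)+\beta_k(x_k-x_{k-1}))$, with $0<\alpha_k\le\bar\alpha$ and $0\le\beta_k\le\bar\beta<1$. If $x_{-1}=x_0>0$ is small enough, then $f(x_k)\ge c\,k^{-p/(p-2)}$ for some $c>0$ and all $k\ge1$.
\end{proposition}

\begin{proof}
Let $A=2p\bar\alpha/(1-\bar\beta)$. Take $x_0<1$ so small that $\eta=Ax_0^{p-2}\le1/2$ and $\bar\beta(1-\eta)^{1-p}\le(1+\bar\beta)/2$. We claim that $0\le x_k-x_{k+1}\le Ax_k^{p-1}$. This is clear for $k=0$. If it holds up to $k-1$, then $x_k\ge(1-\eta)x_{k-1}>0$, and
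\[
0\le\alpha_kpx_k^{p-1}+\beta_k(x_{k-1}-x_k)\le\big(p\bar\alpha+\bar\beta A(1-\eta)^{1-p}\big)x_k^{p-1}\le Ax_k^{p-1}.
\]
The projection is thus inactive and the claim follows. Consequently the increments $x_{k+1}^{2-p}-x_k^{2-p}$ are bounded, which gives the result.
\end{proof}

The proposition covers FB with bounded steps and i$^2$Piano with $\tau=0$. On the same problem AIFB has the rate $k^{-2p/(p-2)}$, up to logarithms. For $p=4$ the two rates are $k^{-2}$ and $k^{-4}$.

\section{Conclusions}

For definable composite problems, inertial inexact FB methods attain the accelerated rates known for convex problems, up to logarithmic factors and with convergence to a stationary point in place of a minimizer. The reason is that definability controls averages of gradients along a path, and not only single gradients.

The results are theoretical. The constants are not explicit and may grow very fast with the dimension. The powers of the logarithm have not been optimized, and no numerical tests are reported. We do not claim that the rates are optimal for a fixed problem. We also leave open whether the rates of Theorem~\ref{T2}(iii) can be obtained without anchors or without the inner loop.

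\appendix
\section{Appendix: convergence analysis of RIFB and AIFB}

Throughout, $L=1/2$, $\Delta=f(x^{(0)})-\inf f$, and $C,c$ denote positive constants that may change from line to line.

\subsection{Preliminary results}

Let $\Gamma(x,s)=\Phi(x,s)-E(s)\ge0$ for $x\in\dom f_1$. Note that
\begin{equation}\label{fE}
|f(x)-E(s)|\le\Gamma(x,s)+\tfrac12\|x-s\|^2 .
\end{equation}

\begin{lemma}\label{env}
Assume [A1]--[A4].
\begin{itemize}
\item[(i)] $\Phi(\cdot,s)$ has a unique minimizer $u(s)$, and $\Gamma(x,s)\ge\frac14\|x-u(s)\|^2$. The function $E$ is $C^1$ and $\inf f\le E\le f$. Its gradient $\nabla E(s)=s-u(s)\in\partial f(u(s))$ is $1$-Lipschitz. If $\nabla E(s)=0$, then $s$ is stationary and $E(s)=f(s)$.
\item[(ii)] $\sqrt{\Gamma(x,s')}\le\sqrt{\Gamma(x,s)}+\|s'-s\|$.
\item[(iii)] If $\tilde y$ satisfies \eqref{crit}, then $\Gamma(x,s)/c_\tau\le-h(\tilde y;x,s)\le\Gamma(x,s)-\Gamma(\tilde y,s)$.
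\item[(iv)] Started at $x$, Algorithm~\ref{A1} stops within $C\log(2+\Gamma(x,s)/\delta^2)$ FB steps, where $C$ depends only on $\tau$. Its output satisfies \eqref{acc}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $l(y)=h(y;x,s)-\|y-x\|^2$. This function is convex and $l(x)=0$. By [A3], for $y\in\dom f_1$,
\begin{equation}\label{two}
l(y)+\tfrac14\|y-x\|^2\le\Phi(y,s)-\Phi(x,s)\le l(y)+\tfrac34\|y-x\|^2\le h(y;x,s).
\end{equation}

(i) The function $\Phi(\cdot,s)$ is proper, lower semicontinuous and $\frac12$-strongly convex. This gives $u(s)$, the bound on $\Gamma$, and $g(s):=s-u(s)\in\partial f(u(s))$. Take two points $s,s'$, with corresponding $u,u'$ and $g,g'$. Since $\partial f=\nabla f_0+\partial f_1$, we have $\la g-g',u-u'\ra\ge-\frac12\|u-u'\|^2$. Hence
\[
\|s-s'\|^2=\|g-g'\|^2+2\la g-g',u-u'\ra+\|u-u'\|^2\ge\|g-g'\|^2 .
\]
Also $E(s')\le\Phi(u,s')=E(s)+\la g,s'-s\ra+\frac12\|s'-s\|^2$. Together with the same inequality for $s$ and $s'$ exchanged, this shows that $\nabla E=g$. The other assertions are immediate.

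(ii) Expand $\Phi(x,s')$ and use $E(s')\ge E(s)+\la g,s'-s\ra-\frac12\|s'-s\|^2$ to get
\[
\Gamma(x,s')\le\Gamma(x,s)+\la u(s)-x,s'-s\ra+\|s'-s\|^2 .
\]
The claim follows from $\|u(s)-x\|\le2\sqrt{\Gamma(x,s)}$.

(iii) The second inequality follows from \eqref{two}. For the first, take $u=u(s)$ and $y=x+(u-x)/4$. Convexity of $l$ and \eqref{two} give $h(y;x,s)\le\frac14\big(l(u)+\frac14\|u-x\|^2\big)\le-\frac14\Gamma(x,s)$. Now apply \eqref{crit}.

(iv) By (iii), each step multiplies $\Gamma$ by at most $1-1/c_\tau$, and the stopping test holds as soon as $\Gamma\le\delta^2/(4c_\tau)$. When it holds, $\Gamma\le\delta^2/4$, and so $\|x-u(s)\|\le\delta$ by (i).
\end{proof}

\begin{lemma}\label{phase}
Algorithm~\ref{A2} stops after at most $CN\log(2N)$ calls of \textsc{Eval}, with $C$ absolute. On success its output satisfies $\F(z)\le\F(z_0)-\rho^2$. On failure $\F$ has an $(N,\rho)$-stall at $z_0$. Every point at which \textsc{Eval} is called has the form $y$ or $y-\tg(y)/4$ with $y\in B(z_0,50N\rho)$.
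\end{lemma}

\begin{proof}
The gradient of $\F$ is $2$-Lipschitz. By \eqref{acc}, differences of values of $\tF$ are accurate to within $\delta^2\le\omega/9$, and $\tg$ is accurate to within $\delta$. This proves the claim on success. It also shows that $\F(z)\ge\F(z_0)-3\rho^2$ as long as there is no success.

Call an iteration a \emph{kick} if it executes \textsc{Step 4}, and a \emph{coast} otherwise. Let $H=\F(z)+2\|v\|^2$. A coast lowers $H$ by at least $\omega/2$. For a kick with $\tg=\tg(y)$ and new state $(z',v')$,
\begin{equation}\label{kick}
\F(z')\le\F(y)-\tfrac3{16}\|\tg\|^2+\tfrac\delta4\|\tg\|,\qquad2\|v'\|^2=2\|v\|^2-\la\tg,v\ra+\tfrac18\|\tg\|^2 .
\end{equation}
If \eqref{test} holds at $y$, the kick therefore raises $H$ by at most $4\omega+\delta^2+\delta^2/4\le5\omega$.

Suppose that all kicks so far satisfied \eqref{test}, that there were $b$ coasts, and that there was no success. Since there are at most $N$ kicks,
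\[
\F(z_0)-3\rho^2+2\|v\|^2\le H\le\F(z_0)+5\rho^2-b\,\omega/2,
\]
and hence
\begin{equation}\label{inv}
\|v\|\le2\rho,\qquad b\le16N,\qquad\F(z)\le\F(z_0)+5\rho^2 .
\end{equation}
If the next $y$ comes from \textsc{Step 3}, then $\tF(y)\le\tF(z)$ and $\tF(y+v/(4N))-\tF(y)>-\omega/(4N)$. The descent lemma gives
\[
\la\tg(y),v\ra\ge-\omega-4N\delta^2-\frac{\|v\|^2}{4N}-\delta\|v\|\ge-4\omega .
\]
So this $y$ also satisfies \eqref{test}. By induction, \eqref{inv} holds until success or failure, and includes the final state in case of failure.

There are thus at most $17N+1$ iterations, each with $O(\log(2N))$ calls. In every iteration $\|y-z\|\le2\rho$. In a kick that does not end in success, $\|z'-y\|=\|v'-v\|\le4\rho$. The polygonal path through the points $z$ and $y$ therefore has length at most $6N\rho+32N\rho$, apart from the last segment of a successful kick. This proves the last assertion.

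Suppose the phase fails, and let $y_1,\dots,y_N$ be the points $y$ of the kicks. Initially $v=0$, so $y_1=z_0$. The length bound gives [H3]. After the $i$-th kick, $\sum_{l\le i}\tg(y_l)=-4v$. Hence $\|\sum_{l\le i}\nabla\F(y_l)\|\le8\rho+N\delta\le9\rho$, which is [H2]. Finally, $\|\tg(y_i)\|\le16\rho$, so \eqref{test} and \eqref{inv} give $\F(y_i)\le\F(z_0)+42\rho^2$. By \eqref{kick}, $\F(y_i)\ge\F(z')-\delta^2\ge\F(z_0)-4\rho^2$. This is [H1].
\end{proof}

\subsection{Convergence analysis of RIFB}\label{PT1}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{phase}, outer iteration $i$ contains at most $4^i\Delta$ successful phases, and ends with a $(2^i,2^{-i})$-stall of $E$ at $s^{(i+1)}$. The values $E(s^{(i)})$ decrease to a limit $f^*$. By [H2] and \eqref{acc}, the quantities $\|\nabla E(s^{(i)})\|$ and $\|x^{(i)}-s^{(i)}\|$ are $O(2^{-i})$. So $\{s^{(i)}\}$ is bounded, and every limit point $x^*$ of $\{x^{(i)}\}$ satisfies $\nabla E(x^*)=0$ and $E(x^*)=f^*$. By Lemma~\ref{env}(i), $x^*$ is stationary and $f(x^*)=f^*$.

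The function $E$ is definable. Theorem~\ref{abs}(ii) and \eqref{fE} give, for large $i$,
\begin{equation}\label{gap}
E(s^{(i)})-f^*\le Ci^24^{-i},\qquad|f(x^{(i)})-f^*|\le Ci^24^{-i}.
\end{equation}
Hence iteration $i$ contains only $O(i^2)$ phases, and $O(i^32^i)$ calls of \textsc{Eval}.

Each phase starts at a point $z$ with $\|\nabla E(z)\|^2\le2(E(z)-\inf E)\le2\Delta$. By Lemma~\ref{phase} it stays within a bounded distance of $z$. All calls in iteration $i$ are therefore made within distance $O(i^2)$ of $s^{(i)}$, with accuracy $\delta\ge4^{-i}/3$. By Lemma~\ref{env}(ii) and (iv), each costs $O(i)$ FB steps.

Thus $\bar x_k=x^{(i)}$ implies $k\le Ci^42^i$ for large $k$, and so $2^i\ge ck/\log^4k$. Inserting this in \eqref{gap} completes the proof.
\end{proof}

\subsection{Convergence analysis of AIFB}\label{PT2}

Fix a definable family containing $f$. Consider the Moreau envelopes of the positive multiples of its members, keep those that are finite and $C^1$, and add the terms $\sigma(\|\cdot-a\|^2+\sigma^2)^{1/2}$ with $\sigma>0$ and $a\in\R^n$. The result is a definable family of $C^1$ functions. Let $M$ be its constant in Theorem~\ref{abs}(i). In the next two statements, $C$ depends only on $M$ and $\tau$.

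\begin{lemma}\label{desc}
In $\textsc{Descend}(j,a)$, every current point $z$, including a returned one, satisfies
\begin{equation}\label{eke}
E(z)+\sigma_j\|z-a\|\le E(a).
\end{equation}
A returned point also satisfies $E(z)\le E(a)-R_j^2$. The procedure returns or halts after at most $Cj^{11}(j!)^2$ calls of \textsc{Eval}, nested calls included.
\end{lemma}

\begin{proof}
Let $j=1$ and $g=a-x$. If there is no halt, then $\|g\|>6\sigma$. The descent lemma and \eqref{acc} give
\[
E(a)-E(x)\ge\|g\|\big(\tfrac12\|g\|-\sigma\big)\ge2\sigma\|g\|\ge12\sigma^2 .
\]
Since $\sigma_1=2\sigma$ and $R_1^2=9\sigma^2$, both inequalities hold.

Let $j\ge2$, and assume both inequalities for $j-1$. We claim that every completed pass lowers $\F$ by at least $\rho_j^2$. For a successful phase this is Lemma~\ref{phase}. Otherwise the nested call returns a point $z'$ with $d=E(z)-E(z')\ge R_{j-1}^2$ and $\|z'-z\|\le d/\sigma_{j-1}$. The anchoring term is $\sigma_j$-Lipschitz, so \eqref{par} gives
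\[
\F(z)-\F(z')\ge d-\frac{\sigma_j}{\sigma_{j-1}}\,d=\frac d{j^2}\ge\rho_j^2 .
\]
After at least one pass we therefore have
\[
E(z)+\sigma_j\|z-a\|\le\F(z)\le\F(a)-\rho_j^2=E(a)+\sigma_j^2-\rho_j^2\le E(a).
\]
This is \eqref{eke}. The bound for a returned point follows from \textsc{Step 2} and \eqref{acc}.

By the same test, at the start of each pass we have $E(z)\ge E(a)-3R_j^2$. This has two consequences. First, $\F(z)\ge\F(a)-3R_j^2$, so there are at most $3j^6+1$ passes. Second, \eqref{eke} and \eqref{par} give $\|z-a\|\le N_j\rho_j$.

A nested call is made only when $\F$ has an $(N_j,\rho_j)$-stall at such a point $z$. The values of $\F$ at these points differ pairwise by at least $\rho_j^2$. By Theorem~\ref{abs}(i), there are at most $M(1+\log(2N_j))\le Cj\log j$ calls at level $j-1$.

Let $T_j$ be the largest possible number of calls of \textsc{Eval} in $\textsc{Descend}(j,\cdot)$. Then $T_1=1$ and
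\[
T_j\le Cj^6N_j\log(2N_j)+C(j\log j)\,T_{j-1}.
\]
For $t_j=T_j/(j!)^2$ this gives $t_j\le Cj^{11}+C\frac{\log j}j\,t_{j-1}$. The last coefficient is below $1/2$ for all large $j$, so $t_j\le Cj^{11}$ by induction.
\end{proof}

\begin{proposition}\label{stage}
Every outer iteration of AIFB terminates. With $D_i=E(s^{(i)})-E(s^{(i+1)})$, we have for all $i\ge0$
\begin{equation}\label{out}
\Gamma(x^{(i)},s^{(i)})\le(\sigma^{(i)})^2,\qquad\|\nabla E(s^{(i)})\|\le14\sigma^{(i)},\qquad\sigma^{(i)}\|s^{(i+1)}-s^{(i)}\|\le D_i .
\end{equation}
Iteration $i$ uses at most $C\sqrt{\kappa_i}\,\log^{14}\kappa_i$ FB steps, where $\kappa_i=2+D_i/(\sigma^{(i)})^2$.
\end{proposition}

\begin{proof}
Write $\sigma,s,s',D,\kappa$ for $\sigma^{(i)},s^{(i)},s^{(i+1)},D_i,\kappa_i$. A top-level call of index $j$ that returns lowers $E$ by at least $R_j^2$. Since $E$ is bounded below, a halt occurs during some top-level call, say of index $J$.

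At the halt, $\Gamma(x^{(i+1)},s')\le\sigma^2/4$ and $\|\nabla E(s')\|\le7\sigma$. These are the first two bounds in \eqref{out} for the index $i+1$. For the index $0$ they follow from Lemma~\ref{env}(i) and (iii).

The anchor of each pending nested call is the current point of its parent, and $s'$ is the innermost anchor. Adding \eqref{eke} over the completed top-level calls and the pending calls gives the third bound in \eqref{out}. In the same way, every top-level anchor $a$ satisfies $E(s')\le E(a)\le E(s)-\sigma\|a-s\|$. Hence $\|a-s\|\le D/\sigma$, and $D\ge R_{J-1}^2$ if $J\ge2$. In all cases
\[
((J-1)!)^2\le\sqrt\kappa,\qquad J\le C\log\kappa .
\]
By Lemma~\ref{desc}, the number of calls of \textsc{Eval} is at most
\[
C\sum_{j\le J}j^{11}(j!)^2\le CJ^{13}\sqrt\kappa\le C\sqrt\kappa\,\log^{13}\kappa .
\]

It remains to show that each call costs $O(\log\kappa)$ FB steps. Every anchor, and every starting point of a phase, is within $D/\sigma+\sum_{j\le J}N_j\rho_j\le CJ^4\kappa\sigma$ of $s$. By Lemma~\ref{phase}, every point at which \textsc{Eval} is called is reached from one of these by a move of length at most $50N_J\rho_J$, followed by at most one approximate gradient step. Since $\|\nabla E(y)\|\le14\sigma+\|y-s\|$, all these points are within $CJ^4\kappa\sigma$ of $s$. By \eqref{par}, all accuracies satisfy $\delta\ge\sigma/(9J^6)$. Lemma~\ref{env}(ii) and (iv), with the first bound in \eqref{out}, now give the claim.
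\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $u^{(i)}=u(s^{(i)})$. By \eqref{out} and Lemma~\ref{env}(i),
\begin{equation}\label{near}
\|x^{(i)}-u^{(i)}\|\le2\sigma^{(i)},\qquad\|\partial f(u^{(i)})\|_-\le\|s^{(i)}-u^{(i)}\|\le14\sigma^{(i)} .
\end{equation}

(i) The statement is invariant under multiplication of $f$, $L$ and $\varepsilon$ by a common factor, so we may take $L=1/2$. By \eqref{near}, $x^{(i)}$ is $\varepsilon$-stationary once $14\sigma^{(i)}\le\varepsilon$. We have $D_i\le\Delta$, and $(\sigma^{(i)})^2\le c_\tau\Delta$ by Lemma~\ref{env}(iii). Hence $\sqrt{\kappa_i}\le C\sqrt\Delta/\sigma^{(i)}$. For the indices with $14\sigma^{(i)}>\varepsilon$ we also have $\log\kappa_i\le C\log(2+\Delta/\varepsilon^2)$. Summing the bounds of Proposition~\ref{stage} over these indices gives a geometric series, and (i) follows.

(ii) The sequence $\{s^{(i)}\}$ is bounded by \eqref{near}, and $E(s^{(i)})$ decreases to a limit $t^*$. Put $e_i=E(s^{(i)})-t^*$ and apply (D3) to $E$. For large $i$ with $e_i>0$, \eqref{out} gives $14\sigma^{(i)}\phi'(e_i)\ge1$. By concavity,
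\[
\|s^{(i+1)}-s^{(i)}\|\le\frac{e_i-e_{i+1}}{\sigma^{(i)}}\le14\big(\phi(e_i)-\phi(e_{i+1})\big).
\]
If $e_i=0$, then $s^{(i+1)}=s^{(i)}$. So $\{s^{(i)}\}$ has finite length and converges to a point $x^*$. By \eqref{near} and the summability of $\sigma^{(i)}$, the same holds for $\{x^{(i)}\}$ and $\{u^{(i)}\}$. Since $\nabla E(x^*)=0$, the point $x^*$ is stationary and $f(x^*)=t^*$.

(iii) We have $e_i=f(u^{(i)})-f(x^*)+\frac12\|s^{(i)}-u^{(i)}\|^2$. In particular $f(u^{(i)})\to f(x^*)$. For large $i$, either $f(u^{(i)})\le f(x^*)$ or the KL inequality for $f$ applies at $u^{(i)}$. In both cases \eqref{near} and $1/\theta\le2$ give
\[
D_i\le e_i\le C(\sigma^{(i)})^{1/\theta}.
\]
Then \eqref{fE}, \eqref{out} and \eqref{near} yield
\begin{equation}\label{rates}
|f(x^{(i)})-f(x^*)|\le C(\sigma^{(i)})^{\frac1\theta},\qquad
\|x^{(i)}-x^*\|\le16\sigma^{(i)}+\sum_{l\ge i}\frac{D_l}{\sigma^{(l)}}\le C(\sigma^{(i)})^{\frac{1-\theta}\theta}.
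\end{equation}
Moreover $\sqrt{\kappa_i}\le CA_i$, where $A_i=(\sigma^{(i)})^{-(2\theta-1)/(2\theta)}$.

Let $\bar x_k=x^{(i)}$, so that $k$ is at most the number of FB steps used up to the end of iteration $i$. If $\theta=1/2$, every iteration has bounded cost. Then $k\le C(i+1)$, and \eqref{rates} gives the linear rate. If $\theta>1/2$, then $A_i$ grows geometrically, and Proposition~\ref{stage} gives $k\le CA_i\log^{14}(2+A_i)$. Hence $A_i\ge ck/\log^{14}k$ for large $k$. The two bounds in \eqref{rates} equal $CA_i^{-2/(2\theta-1)}$ and $CA_i^{-2(1-\theta)/(2\theta-1)}$, which proves (iii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{AB} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.
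\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{BOPR} S. Bonettini, P. Ochs, M. Prato, S. Rebegoldi. An abstract convergence framework with application to inertial inexact forward--backward methods. arXiv:2302.07545, 2023.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I, II. \emph{Math. Program.} 184, 2020, and 185, 2021.
\bibitem{CS} E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
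\bibitem{Eke} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47, 1974.
\bibitem{FS} C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{FY} Z. Feng, H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz inequality. arXiv:2603.21516, 2026.
\bibitem{FGP} P. Frankel, G. Garrigos, J. Peypouquet. Splitting methods with variable metric for Kurdyka--\L ojasiewicz functions and general convergence rates. \emph{J. Optim. Theory Appl.} 165, 2015.
\bibitem{Her} J. Hermant. Acceleration for Polyak--\L ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
\bibitem{HSS} O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020.
\bibitem{HZ} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023.
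\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{LL} H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{NN} A. Nemirovskii, Y. Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.} 25, 1985.
\bibitem{Ochs} P. Ochs. Local convergence of the heavy-ball method and iPiano for non-convex optimization. \emph{J. Optim. Theory Appl.} 177, 2018.
\bibitem{OCBP} P. Ochs, Y. Chen, T. Brox, T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{Cat} C. Paquette, H. Lin, D. Drusvyatskiy, J. Mairal, Z. Harchaoui. Catalyst for gradient-based nonconvex optimization. \emph{AISTATS}, 2018.
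\bibitem{RA} V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{Wil} A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\bibitem{YC} Y. Yomdin, G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{YFL} P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak--\L ojasiewicz functions. \emph{COLT}, 2023.
\end{thebibliography}
\end{document}
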